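# On the Optimal Width for Stable Inversion of Deep Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide random ReLU network of depth $L$ has lower Lipschitz constant $a_L\sim 3\pi/(2L)$, so inverting it amplifies noise by a factor of order $L$. Matzberger and Prochno (2026) obtained this amplification at widths of order $nL^3\log L$, where $n$ is the dimension entering the deep layers, and left the optimal order of the width open. This paper shows that the optimal order is $nL\log L$. Let $\lambda$ be the lower Lipschitz constant at width $M$, and put $\kappa=nL\log L/M$. For $n\ge3$ and $L\to\infty$, the ratio $\lambda/a_L$ tends in probability to $1$ if $\kappa\to0$ and to $0$ if $\kappa\to\infty$. For $M\ge nL$ it is $\exp(-\Theta(\sqrt\kappa))$, up to constant factors. When $\kappa\to0$, the infinite-width kernel also predicts the output angles of all input pairs simultaneously, with vanishing relative error.

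## 1 Introduction

A representation is stably invertible if inputs that are far apart have representations that are far apart. The lower Lipschitz constant measures this property, and it governs how much noise a decoder can tolerate. For a randomly weighted network, the infinite-width kernel (Cho & Saul, 2009) predicts the value of this constant. The question is how wide the network must be for the prediction to hold.

Matzberger and Prochno (2026) showed that the predicted value is $a_L\sim3\pi/(2L)$. They also proved a finite-width recovery theorem with noise amplification of order $L$, assuming a width of order $nL^3\log(eL)$. They stated that the optimal order of the required width remains open.

This paper proves that a width of order $nL\log L$ is sufficient and necessary. Two powers of the depth can be removed, and the logarithm cannot.

### 1.1 Research Methodology

Earlier work on exact invertibility includes Puthawala et al. (2022), Paleka (2021) and Stojnic (2024). Upper Lipschitz constants were estimated by Dirksen et al. (2025). Stable inversion is usually proved by controlling each layer uniformly and adding the errors, as in Hand and Voroninski (2018), Cocola (2022), and Matzberger and Prochno (2026). This ignores cancellation between layers.

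For fixed inputs the cancellation is well understood, and the relevant parameter is $L/M$ (Hanin & Nica, 2020; Buchanan et al., 2021; Jakub & Nica, 2024). Our sufficiency proof first sums over layers and only then takes a union bound. It borrows the martingale treatment of angles from Buchanan et al. (2021), and the counting of changed activations from that paper and Allen-Zhu et al. (2019).

The necessity proof compares two counts. The network can resolve only $\exp(O(M/L))$ typical output directions at scale $1/L$, whereas the kernel predicts $L^{\Omega(n)}$ of them. This alone gives two close outputs, but their inputs might also be close. We use Gaussian hypercontractivity to obtain inputs at constant distance.

### 1.2 Arrangements and Contributions

Section 2 gives the definitions and treats a fixed pair of inputs. Section 3 passes to all pairs (theorem 1) and bounds the lower Lipschitz constant (theorem 2).

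Section 4 constructs a small codebook for the output directions (theorem 3). Section 5 finds distant inputs with nearly equal outputs (theorem 4) and establishes the threshold $nL\log L$ (theorem 5).

Section 6 answers the width question in its original setting of recovery after a compressive layer (theorem 6). Section 7 is a discussion.

### 1.3 Several Notes

1. The Euclidean norm is $|\cdot|$, and $\hat a=a/|a|$. The positive constants $c,C$ may change between lines. They are absolute, except that in theorems 3–5 they may depend on the failure probability $\delta$.
2. We use Bernstein's inequality for sub-exponential variables and the volume bounds for nets (Vershynin, 2018). A Gaussian weight matrix as in definition 1 with at most $M$ columns has norm at most $5$, except with probability $e^{-M/2}$.
3. We use hypercontractivity (Nelson, 1973) in the following form. Let $G,G'$ be standard Gaussian vectors that are jointly Gaussian with cross-covariance $\tau'I$, where $|\tau'|\le\tau<1$. Then $\mathbb P(G\in E,\,G'\in E)\le\mathbb P(G\in E)^{2/(1+\tau)}$ for every Borel set $E$.

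## 2 Network on Two Points

**Definition 1.** A *random network* of depth $L$ and width $M$ on $\mathbb R^n$ is given by $h_0(x)=x$ and
$$h_\ell(x)=\sigma(W_\ell h_{\ell-1}(x)),\qquad 1\le\ell\le L.$$
Here $\sigma(s)=\max\{s,0\}$, each $W_\ell$ has $M$ rows, and all entries are independent $N(0,2/M)$. We write the rows as $\sqrt{2/M}\,w_i$. A unit is *active* if its preactivation is positive. The lower Lipschitz constant is
$$\lambda(h_L)=\inf_{x\ne y}\frac{|h_L(x)-h_L(y)|}{|x-y|}.$$

### 2.1 Geometric Preliminaries

The *chord* of nonzero vectors $a,b$ is $d(a,b)=|\hat a-\hat b|$. The identity $|a-b|^2=(|a|-|b|)^2+|a||b|\,d(a,b)^2$ gives
$$|a-b|\ge\tfrac12(|a|+|b|)\,d(a,b).\tag{2.1}$$
For unit vectors $a,b$ with angle $\theta$ and chord $d$, the formula of Cho and Saul (2009) gives $\mathbb E|\sigma(Wa)|^2=1$ and
$$\mathbb E|\sigma(Wa)-\sigma(Wb)|^2=\psi(d)^2:=d^2-\tfrac2\pi(\sin\theta-\theta\cos\theta).\tag{2.2}$$
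Let $\psi_\ell$ be the $\ell$th iterate of $\psi$, and put $a_L=\psi_L(2)/2$.

**Definition 2.** The map $h_\ell$ has *distortion at most $\varepsilon$* on a set if all nonzero $x,y$ in that set satisfy
$$e^{-\varepsilon}|x|\le|h_\ell(x)|\le e^{\varepsilon}|x|,\qquad
e^{-\varepsilon}\psi_\ell(d(x,y))\le d(h_\ell(x),h_\ell(y))\le e^{\varepsilon}\psi_\ell(d(x,y)).$$

Kernel estimates of the following kind are known (Hayou et al., 2019; Matzberger & Prochno, 2026).

**Lemma 1.** *For $\ell\ge1$ and $0<d\le2$:*

(i) *$\log\psi_\ell(d)$ is a nondecreasing $1$-Lipschitz function of $\log d$, and $d/\sqrt2\le\psi(d)\le d$.*

(ii) *The difference $1/\psi_\ell(d)-1/d$ lies in $[c\ell,C\ell]$ and equals $\ell/(3\pi)+O(\log(e\ell))$.*

(iii) *If $1/4\le d<d'\le1$, then $\log(\psi_\ell(d')/\psi_\ell(d))\ge c(d'-d)/\ell$.*

*Proof.* As a function of $d^2$, the function $\psi^2$ vanishes at $0$ and has derivative $1-\theta/\pi$. It is therefore increasing and concave. Together with $\psi(2)=\sqrt2$, this proves (i).

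Taylor expansion gives $1/\psi(d)-1/d=1/(3\pi)+O(d)$. This difference is continuous and positive on $(0,2]$, so it lies in $[c,C]$. Summation gives the first claim of (ii), and hence $\psi_j(d)\le C/(j+1)$. Summing the expansion gives the second claim.

For $d\in[1/4,1]$, the angle $\theta_j$ with chord $\psi_j(d)$ is at most $\pi/3$. For $j\ge1$ it equals $3\pi/j+O(j^{-2}\log(ej))$. The derivative of $\psi_\ell^2$ with respect to $d^2$ is thus $\prod_{j<\ell}(1-\theta_j/\pi)\ge c\ell^{-3}$. Since $\psi_\ell^2\le C\ell^{-2}$, (iii) follows. ∎

The next lemma uses a rescaling that also appears in Matzberger and Prochno (2026).

**Lemma 2.** *Let $f$ be positively homogeneous, and let $x,y$ be unit vectors whose images have norms in $(0,B]$. There are $x'\in[0,x]$ and $y'\in[0,y]$ with $|x'-y'|\ge|x-y|/2$ and $|f(x')-f(y')|\le B\,d(f(x),f(y))$.*

*Proof.* Shorten the input with the longer image until the images have equal norms. Then apply equation 2.1 to the two inputs. ∎

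### 2.2 Basic Principles

**Lemma 3.** *Fix a $C^2$ function $F$ on a closed ball $B\subset\mathbb R^4$ centered at $0$, with $F(0)=0$. Let $Z_1,\dots,Z_L$ be an adapted sequence. Suppose that, given the past, $Z_\ell$ is an average of $M$ independent centered vectors with bounded sub-exponential norms. If $L\le M$ and $1\le H\le cM$, then with probability at least $1-e^{-H}$, all $Z_\ell$ lie in $B$ and*
$$\max_{\ell\le L}\Big|\sum_{j\le\ell}F(Z_j)\Big|\le C\sqrt{HL/M}.$$
*The constants depend only on $F$, $B$ and the norm bound.*

*Proof.* Put $\xi_\ell=F(Z_\ell)$ if $Z_\ell\in B$, and $\xi_\ell=0$ otherwise. Conditionally on the past, Bernstein's inequality gives $\mathbb P(|Z_\ell|>s)\le8e^{-cMs^2}$ for $s$ up to the radius of $B$. Hence $\xi_\ell$ has conditional sub-Gaussian norm at most $C/\sqrt M$.

Also $|\xi_\ell-\nabla F(0)\cdot Z_\ell|\le C|Z_\ell|^2$, so the conditional mean of $\xi_\ell$ is $O(1/M)$. By the maximal Azuma inequality, all partial sums are at most $C\sqrt{HL/M}+CL/M$ in absolute value, except with probability $e^{-H}/2$. The second term is absorbed by the first. Finally, some $Z_\ell$ leaves $B$ with probability at most $8Me^{-c'M}\le e^{-H}/2$. ∎

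**Lemma 4.** *Fix nonzero $x,y$. If $L\le M$ and $1\le H\le cM$, then with probability at least $1-3e^{-H}$, every $h_\ell$ with $\ell\le L$ has distortion at most $C\sqrt{HL/M}$ on $\{x,y\}$.*

*Proof.* Let $a,b$ be the normalized inputs of one layer, with chord $d>0$. Put $A=\sigma(Wa)$, $A'=\sigma(Wb)$, and
$$R=\Big(|A|^2,\ |A'|^2,\ \frac{|A-A'|^2}{\psi(d)^2},\ \frac{|A|^2-|A'|^2}{\psi(d)}\Big).$$
This is an average of $M$ independent vectors with mean $(1,1,1,0)$. Their sub-exponential norms are bounded, because $\sigma$ is $1$-Lipschitz and $\psi(d)\ge d/\sqrt2$. Moreover,
$$\frac{d(A,A')^2}{\psi(d)^2}=\frac{R_3-R_4^2/(\sqrt{R_1}+\sqrt{R_2})^2}{\sqrt{R_1R_2}}.$$
Thus $\log|A|$, $\log|A'|$ and $\xi=\log(d(A,A')/\psi(d))$ are fixed smooth functions of $Z=R-(1,1,1,0)$ on a small ball, and all vanish at $0$.

Apply lemma 3 to each of them. Once an image or the chord vanishes, set the subsequent $Z$ to zero; this does not occur on the event of that lemma. The norm bounds follow. If $d(x,y)=0$, only the argument for $R_1$ is needed.

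Let $e_\ell$ be the logarithm of the ratio of the actual chord to $\psi_\ell(d(x,y))$, and let $S_\ell=\sum_{j\le\ell}\xi_j$. By lemma 1(i), $e_\ell=\beta_\ell e_{\ell-1}+\xi_\ell$ for some $\beta_\ell\in[0,1]$. Therefore
$$e_\ell-S_\ell=\beta_\ell(e_{\ell-1}-S_{\ell-1})-(1-\beta_\ell)S_{\ell-1},$$
and induction gives $|e_\ell|\le2\max_j|S_j|$. ∎

**Lemma 5.** *For any $a,b$, the variable $Y=|\sigma(Wa)-\sigma(Wb)|$ satisfies $\mathbb EY^2\le|a-b|^2$ and $\mathbb EY\le e^{-c/M}|a-b|$.*

*Proof.* The first claim follows from equation 2.2 and homogeneity. The variable $Y$ is a positively homogeneous function of $2M$ standard Gaussians. So $Y=\chi\Theta$, where $\chi$ is their Euclidean norm and $\Theta$ is independent of $\chi$. Hence $\mathbb EY\le(\mathbb E\chi/\sqrt{2M})(\mathbb EY^2)^{1/2}$. The second claim follows from $\operatorname{Var}\chi\ge c$. ∎

## 3 Narrow-Cone Way

A net cannot directly control pairs that are closer than its mesh. This section handles such pairs by showing that, on a narrow cone, the network acts on differences through a small family of matrices.

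Put $Q=M/n$ and assume $Q\ge\max\{L,Q_0\}$. Set
$$\rho=Q^{-7},\qquad \varepsilon_0=C_0\sqrt{L\log Q/Q}.$$
The constant $C_0$ is large, and $Q_0$ is then chosen large. In particular, $\varepsilon_0\ge Q^{-1/2}$ and $e^{10\varepsilon_0}\le Q$. Fix a $\rho$-net $X$ of the unit sphere with at most $Q^{8n}$ points.

### 3.1 Preliminaries

**Definition 3.** Let $x\in X$, let $S$ be a set of $12n$ of the $ML$ units, and let $s\in[0,1]^S$. The diagonal matrix $D_\ell$ has the entries given by $s$ on $S$. Its other entries are $1$ for the units active at $x$ and $0$ for the rest. We call $J_\ell(s)=D_\ell W_\ell\cdots D_1W_1$ a *modified Jacobian*.

**Lemma 6.** *With probability at least $1-Q^{-2n}$, every modified Jacobian satisfies $e^{-\varepsilon_0}\le|J_\ell(s)v|\le e^{\varepsilon_0}$ for all unit vectors $v$.*

*Proof.* First fix $x,S,s,v$. Let $u$ be the direction of $J_{\ell-1}v$. Then
$$\frac{|J_\ell v|^2}{|J_{\ell-1}v|^2}=\frac1M\sum_i2(D_\ell)_{ii}^2(w_i\cdot u)^2.$$
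Given the past, the summands are independent and uniformly sub-exponential. If $h_{\ell-1}(x)\ne0$, the symmetry $w_i\mapsto-w_i$ shows that those outside $S$ have mean $1$. Those in $S$ have mean in $[0,2]$. The ratio is therefore $1+Z_\ell+\beta_\ell$, with $Z_\ell$ centered and $\sum_\ell|\beta_\ell|\le12/Q$.

Apply lemma 3 to $\log(1+Z_\ell)$, setting $Z_\ell=0$ if $h_{\ell-1}(x)$ or $J_{\ell-1}v$ vanishes. Except with probability $e^{-H}+L2^{-M}$, we get $|\log|J_\ell v||\le C\sqrt{HL/M}+C/Q$ for all $\ell$.

Now let $x,v$ range over $X$, let $S$ range over its at most $Q^{24n}$ choices, and let the entries of $s$ be multiples of $\rho$. There are at most $Q^{Cn}$ such tuples. Taking $H=C'n\log Q$ gives $|\log|J_\ell(s)v||\le\varepsilon_0/2$ for all of them, with the required probability.

It remains to remove the discretization. Fix $x,S,\ell$, and let $B=\sup_s\|J_\ell(s)\|$. Round $s$ down to a grid point $s'$, one layer at a time. The matrix is affine in the block $s_j$ belonging to layer $j$. Rounding that block therefore changes the matrix by $\rho$ times the difference of its values at $(s_j-s_j')/\rho$ and at $0$. Both are allowed blocks, so the change has norm at most $2\rho B$.

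After also replacing $v$ by a nearest $v'\in X$, we have
$$|J_\ell(s)v-J_\ell(s')v'|\le3L\rho B\le3Q^{-6}B.$$
This gives $B\le2e^{\varepsilon_0/2}$, and then both claimed bounds. ∎

**Lemma 7.** *For $x\in X$, let $\mathcal K_x=\{ry:r\ge0,\ |y-x|\le2\rho\}$. With probability at least $1-3Q^{-2n}$,*
$$e^{-\varepsilon_0}|y-y'|\le|h_\ell(y)-h_\ell(y')|\le e^{\varepsilon_0}|y-y'|\tag{3.1}$$
*for all $x\in X$, $y,y'\in\mathcal K_x$ and $\ell\le L$.*

*Proof.* Call a unit of layer $j$ *marginal* at $x$ if its preactivation has absolute value less than $Q^{-3}|h_{j-1}(x)|/\sqrt M$. Given the past, the units of a layer are marginal independently, each with probability at most $Q^{-3}$. So $x$ has $10n$ or more marginal units in the whole network with probability at most
$$\binom{ML}{10n}Q^{-30n}\le Q^{-10n}.$$
With the stated probability, no $x\in X$ has that many, all $\|W_j\|\le5$, and lemma 6 holds.

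Suppose that equation 3.1 holds below layer $\ell$, and let $|y-x|\le2\rho$. In each layer $j\le\ell$, the preactivation vectors at $x$ and $y$ differ by at most $10Q\rho$. A nonmarginal unit can change its state only if its preactivation changes by at least $Q^{-4}/\sqrt M$. At most $100Q^{10}\rho^2ML\le n$ nonmarginal units therefore change state in the first $\ell$ layers.

For $y,y'\in\mathcal K_x$, at most $12n$ of the units in these layers consequently have a preactivation at $y$ or $y'$ whose sign conflicts with their state at $x$. At any unit, $\sigma(z)-\sigma(z')=s(z-z')$ for some $s\in[0,1]$. At all but those $12n$ units, we can take $s$ to be the activation indicator at $x$. Hence $h_\ell(y)-h_\ell(y')=J_\ell(s)(y-y')$ for a modified Jacobian, and lemma 6 completes the induction. ∎

### 3.2 Uniform Approximation

**Theorem 1.** *If $M\ge n\max\{L,Q_0\}$, then with probability at least $1-(n/M)^n$, the map $h_L$ is $e^\varepsilon$-Lipschitz and has distortion at most $\varepsilon$ on all of $\mathbb R^n$, where*
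$$\varepsilon=C\sqrt{\frac{nL\log(M/n)}M}.$$

*Proof.* Take a $\rho^2$-net $X'$ of the sphere with at most $Q^{15n}$ points. By lemma 4, $h_L$ has distortion at most $\varepsilon_0$ on $X'$, except with probability $Q^{-2n}$. Assume this and the event of lemma 7.

The closed convex cones $\mathcal K_x$ cover $\mathbb R^n$. Subdividing a segment shows that $h_L$ is $e^{\varepsilon_0}$-Lipschitz. Taking $y'=0$ in equation 3.1 gives the norm bounds. Now let $y,y'$ be unit vectors with chord $d>0$ and angle $\theta$, and let $\theta'$ be the angle of their images.

**Part 1: $d\le\rho$.** Both vectors lie in one cone $\mathcal K_x$. The ray through $y'$ is mapped onto the ray through $h_L(y')$. Applying equation 3.1 to the distance from $y$ to this ray gives
$$e^{-2\varepsilon_0}\sin\theta\le\sin\min\{\theta',\pi/2\}\le e^{2\varepsilon_0}\sin\theta.$$
Both angles are thus $O(Q^{-6})$, so replacing sines by chords costs a factor $1+O(Q^{-12})$. Also $\psi_L(d)/d=1+O(L\rho)$ by lemma 1(ii). The distortion of this pair is at most $3\varepsilon_0$.

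**Part 2: $d>\rho$.** Replace $y,y'$ by nearest points of $X'$. By lemma 1(i), this changes $\psi_L(d)$ by a factor $1+O(\rho)$. By equation 2.1, it changes the output chord by at most $4e^{2\varepsilon_0}\rho^2$. Since $\psi_L(d)\ge c\rho/Q$, the latter is a relative change of $O(Q^{-5})$. The distortion is again at most $3\varepsilon_0$. ∎

**Corollary 1.** *Let $\varepsilon,\delta\in(0,1]$. The two conclusions of theorem 1 hold with this $\varepsilon$, with probability at least $1-\delta$, whenever*
$$M\ge C\varepsilon^{-2}L\,\big(n\log(eL/\varepsilon)+\log(1/\delta)\big).$$

*Proof.* Put $Q_*=C'\varepsilon^{-2}L\log(eL/\varepsilon)$ and $n'=\lfloor M/Q_*\rfloor\ge n$. Regard the network as the restriction of a network on $\mathbb R^{n'}$, and apply theorem 1. For large $C'$ the distortion is at most $\varepsilon$. For $C\ge2C'$ the failure probability is at most $Q_*^{-n'}\le\delta$. ∎

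### 3.3 Inversion Capability

Put $b_L=\psi_L(1/4)/2$. By lemma 1, $a_L$ and $b_L$ are both of order $1/L$, and both are asymptotic to $3\pi/(2L)$.

**Theorem 2.** *If $h_L$ is $e^\varepsilon$-Lipschitz and has distortion at most $\varepsilon$ on $\mathbb R^n$, then*
$$e^{-4\varepsilon}b_L\le\lambda(h_L)\le e^{2\varepsilon}a_L.$$

*Proof.* For the upper bound, take inputs on opposite rays whose images have norm $1$. They are at least $2e^{-\varepsilon}$ apart, and their images are at most $2e^\varepsilon a_L$ apart.

For the lower bound we may assume $|x|=1\ge|y|=s>0$. Put $d=d(x,y)$ and $\Delta=|h_L(x)-h_L(y)|$. Equation 2.1 gives
$$\Delta\ge\tfrac12e^{-2\varepsilon}(1+s)\psi_L(d).$$
If $d\ge1/4$, this is at least $e^{-2\varepsilon}b_L|x-y|$.

If $d<1/4$, lemma 1(i) gives $\Delta\ge4e^{-2\varepsilon}b_Ld$. Comparing with $h_L(sx)$ also gives $\Delta\ge e^{-\varepsilon}(1-s)-e^\varepsilon d$. Since $b_L\le1/8$,
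$$|x-y|\le1-s+d\le e^\varepsilon\Delta+2e^{2\varepsilon}d\le e^{4\varepsilon}\Delta/b_L.\qquad∎$$

## 4 Codebook Mechanism

This section shows that typical output directions lie near a short list of codewords, whatever the input dimension. A block of $T$ layers is nearly linear on a cap of radius much less than $1/T$, and its Jacobian effectively has rank about $M/T$. We apply these two facts at successively finer scales.

### 4.1 One Block of Layers

In this subsection, $g=g_T$ is a random network of depth $T\le M$ and width $M$ on $\mathbb R^M$, and $a$ is a fixed unit vector. Let $A_\ell=g_\ell(a)$, let $D_\ell$ be the diagonal matrix of activation indicators at $a$, and put $J_\ell=D_\ell W_\ell\cdots D_1W_1$. We assume
$$0<\gamma\le c,\qquad\log(1/\gamma)\le cT,\qquad 0<Td\le\gamma^{11}.\tag{4.1}$$

**Lemma 8.** *Fix a unit vector $b$ with $|b-a|\le d$. With probability at least $1-C\gamma$,*
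$$|g(a)|\ge\gamma\quad\text{and}\quad|g(b)-g(a)-J_T(b-a)|\le\gamma^3d.$$

*Proof.* Put $\Delta_\ell=g_\ell(b)-A_\ell$ and $e_\ell=\Delta_\ell-J_\ell(b-a)$. Stop at the first layer where $|A_\ell|<\gamma$ or $|\Delta_\ell|>d/\gamma$. The first event has probability at most $3\gamma$, by lemma 4 with $H=\log(1/\gamma)$. The second has probability at most $\gamma^2$, since $|\Delta_\ell|^2$ is a supermartingale by lemma 5.

Before stopping, write $e_{\ell+1}=D_{\ell+1}W_{\ell+1}e_\ell+r$. The coordinate $r_i$ vanishes unless $w_i\cdot A_\ell$ and $w_i\cdot g_\ell(b)$ have opposite signs. In that case $|r_i|\le\sqrt{2/M}\,|w_i\cdot\Delta_\ell|$.

The probability of opposite signs is the angle of the two vectors divided by $\pi$, which is at most $|\Delta_\ell|/|A_\ell|\le d/\gamma^2$. This event depends only on the direction of the projection of $w_i$ onto their plane. Conditionally on it, $\mathbb E(w_i\cdot z)^2\le2|z|^2$ for every $z$. Given the past, we therefore have
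$$\mathbb E|e_{\ell+1}|^2\le|e_\ell|^2+\frac d{\gamma^2}\big(4|\Delta_\ell|^2+8|e_\ell||\Delta_\ell|\big)\le\Big(1+\frac{4d}{\gamma^2}\Big)|e_\ell|^2+\frac{8d^3}{\gamma^4}.$$
By equation 4.1, the stopped error has second moment at most $CTd^3/\gamma^4\le C\gamma^7d^2$. Markov's inequality finishes the proof. ∎

The next proof uses the volume method for products of random matrices (Newman, 1986).

**Lemma 9.** *There is a random subspace $V$ of dimension at most $C(M/T)\log(1/\gamma)$ such that $\mathbb E\operatorname{dist}(J_Tv,V)^2\le C\gamma^7|v|^2$ for every fixed $v$.*

*Proof.* Let $\Pi_\ell$ be the orthogonal projection onto $A_\ell^\perp$, and put $\bar J_\ell=\Pi_\ell J_\ell$. Since $D_\ell W_\ell A_{\ell-1}=A_\ell$, we have $\bar J_\ell=\Pi_\ell D_\ell W_\ell\bar J_{\ell-1}$.

If $A_{\ell-1}=0$, then $J_{\ell-1}=0$. Otherwise, condition on the past and on $W_\ell A_{\ell-1}$. The restriction of $W_\ell$ to $A_{\ell-1}^\perp$ keeps its Gaussian law. The map $\Pi_\ell D_\ell$ is an orthogonal projection whose rank is at most the number $\nu$ of active units, and $\nu$ is binomial with parameters $M$ and $1/2$. One layer thus multiplies the expected squared volume of $j$ image vectors by at most
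$$(2/M)^j\,\mathbb E[\nu(\nu-1)\cdots(\nu-j+1)]=\prod_{i<j}(1-i/M)\le e^{-j(j-1)/(2M)}.$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\bar J_T$. By the Cauchy–Binet formula, $s_j^{2j}$ is at most the sum of the squared volumes spanned by $j$ of its columns. Jensen's inequality and $\binom Mj\le(eM/j)^j$ give
$$\mathbb Es_j^2\le(eM/j)\,e^{-T(j-1)/(2M)}.$$

Put $k=\lceil14(M/T)\log(1/\gamma)\rceil$. If $k\ge M$, take $V=\mathbb R^M$. Otherwise let $V$ be spanned by $A_T$ and the top $k$ eigenvectors of $\bar J_T\bar J_T^{\mathsf T}$, chosen as functions of that matrix. We have $\bar J_Ta=0$. Multiplying $W_1$ on the right by an orthogonal map fixing $a$ preserves its law and leaves $V$ unchanged. Hence
$$\mathbb E\operatorname{dist}(J_Tv,V)^2\le\frac{|v|^2}{M-1}\sum_{j>k}\mathbb Es_j^2\le\frac{CM}{kT}e^{-Tk/(2M)}|v|^2\le C\gamma^7|v|^2.\qquad∎$$

**Definition 4.** A *codebook* is a finite set of nonzero vectors. It *$r$-covers* a vector $z$ if $z\ne0$ and some codeword has chord at most $r$ with $z$.

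**Lemma 10.** *There is a codebook, depending on $g,a,d,\gamma$, of size at most $\exp(C(M/T)\log^2(1/\gamma))$ with the following property. For each fixed $b$ with $d(a,b)\le d$, it $\gamma d$-covers $g(b)$ with probability at least $1-C\gamma$.*

*Proof.* Take a $\gamma^3d$-net of the ball of radius $d/\gamma$ in $V$, with at most $(3\gamma^{-4})^{\dim V}$ points. The codewords are the nonzero vectors $g(a)+z$ with $z$ in this net.

We may assume $|b|=1$. Since $\mathbb E|J_Tv|^2\le|v|^2$, lemma 9 and Markov's inequality show that, except with probability $C\gamma$, the vector $J_T(b-a)$ has norm at most $d/\gamma$ and lies within $\gamma^3d$ of $V$. On the further event of lemma 8, $g(b)$ is within $3\gamma^3d$ of a codeword of norm at least $\gamma/2$. By equation 2.1, their chord is at most $12\gamma^2d\le\gamma d$. ∎

### 4.2 Main Result

**Theorem 3.** *Let $\delta\in(0,1)$, $C\le L\le M$ and $1\le t\le\log L$. There is a codebook, depending on the weights, of size at most $\exp(Ct^2M/L)$ with the following property. For each fixed nonzero input $x$, it $(e^{-t}/L)$-covers $h_L(x)$ with probability at least $1-\delta$.*

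*Proof.* Fix a reference input. By lemmas 1 and 4, there is $A=A(\delta)\ge1$ such that, at any fixed layer $\ell\ge L/2$, the image of the reference input $(A/L)$-covers $h_\ell(x)$ with probability at least $1-\delta/2$.

Let $s_1$ be a large constant and $s_{j+1}=12s_j/11$. Let $k\ge1$ be the first index with $s_{k+1}\ge t$, so that $s_k\le Ct$. Define
$$d_0=A/L,\qquad\gamma_0=e^{-s_1}/A,\qquad T_0=\lfloor\gamma_0^{11}L/A\rfloor,$$
and for $1\le j\le k$,
$$d_j=e^{-s_j}/L,\qquad\gamma_j=e^{-s_j/11},\qquad T_j=\lfloor Ls_j/(48s_k)\rfloor.$$
For large $L$, every triple satisfies equation 4.1. We have $d_{j+1}=\gamma_jd_j$ for $j<k$, and $\gamma_kd_k\le e^{-t}/L$. Also $\sum_jT_j\le L/2$, because $\sum_{j\le k}s_j\le12s_k$.

Divide the last $\sum_jT_j$ layers into consecutive blocks of lengths $T_0,\dots,T_k$. Start with the image of the reference input as the only codeword. In each block, apply lemma 10 to every normalized current codeword and take the union of the resulting codebooks.

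The current codebook and the current image of $x$ are independent of the next block. The total failure probability is thus at most $\delta/2+C\sum_j\gamma_j$, with $C$ the absolute constant of lemma 10. This is at most $\delta$ when $s_1$ is large. The logarithm of the final size is at most
$$\frac{CM}L+C\sum_{j=1}^k\frac{Ms_j^2}{T_j}\le\frac{CM}L\Big(1+s_k\sum_{j=1}^ks_j\Big)\le\frac{Ct^2M}L.\qquad∎$$

*Remark.* By the pigeonhole principle, every data set more than twice as large as the codebook contains, with probability at least $1-2\delta$, two points whose output chord is at most $2e^{-t}/L$. This holds however well the data are separated.

## 5 Necessity of the Width

Only $e^{O(n)}$ unit vectors of $\mathbb R^n$ can be pairwise at constant distance, so the preceding remark misses the factor $\log L$. To recover it, we replace each of these vectors by a group of $L^{\Omega(n)}$ nearby inputs, and show that two groups must share a codeword.

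### 5.1 Preliminaries

**Lemma 11.** *Consider $R$ groups of $P$ standard Gaussian vectors in $\mathbb R^M$, any two of which are correlated as in note 3. Let $E_1,\dots,E_K$ be disjoint random sets, independent of these vectors, whose total Gaussian measure has expectation at least $1-\delta$. If $P\ge K$ and $R>16K^{2\tau}/\delta$, then with probability at least $1-6\delta$, some $E_k$ contains vectors of two different groups.*

*Proof.* Let $\mu_k$ be the Gaussian measure of $E_k$. Sets of measure zero are almost surely unoccupied and may be omitted. Let $\nu_{ik}$ be the fraction of group $i$ lying in $E_k$, and put $Z_i=\sum_k\nu_{ik}^2/\mu_k$. Given the sets, hypercontractivity and Hölder's inequality yield
$$\mathbb EZ_i\le\frac KP+\sum_k\mu_k^{(1-\tau)/(1+\tau)}\le2K^{2\tau}.$$

Call group $i$ good if $\sum_k\nu_{ik}\ge1/2$ and $Z_i\le2K^{2\tau}/\delta$. By Markov's inequality, each group is good with probability at least $1-3\delta$. So at least half of the groups are good with probability at least $1-6\delta$.

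By the Cauchy–Schwarz inequality, the sets occupied by a good group have total measure at least $1/(4Z_i)\ge\delta/(8K^{2\tau})$. These measures sum to more than $1$ over the good groups, so two groups share a set. ∎

For use in section 6, we allow one fixed layer in front of the network.

**Definition 5.** A *front map* is either the identity of $\mathbb R^n$, or a fixed map $\varphi(x)=\sigma(Ux)$ with at most $M\sqrt L$ units such that, for all nonzero $x,y$,
$$0<|\varphi(x)|\le2|x|,\qquad\tfrac12d(x,y)\le d(\varphi(x),\varphi(y))\le2d(x,y).$$

### 5.2 Main Results

**Theorem 4.** *Let $\delta\in(0,1)$, $n\ge3$, $L\ge2$, $M\ge1$ and $\kappa=nL\log L/M$. Let $f=h_L\circ\varphi$ for a front map $\varphi$. With probability at least $1-\delta$, there are $x,y$ in the unit ball such that*
$$|x-y|\ge c,\qquad|f(x)-f(y)|\le\frac CL\exp\Big(-c\sqrt{\min\{\kappa,\log L\}}\Big).$$

*Proof.* It suffices to bound the failure probability by an absolute multiple of $\delta$. For bounded $L$, take a unit vector $x$ and $y=0$, and use lemma 5. So let $L$ be large in terms of $\delta$.

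Steps 1–4 assume $M\ge L$, and they need only the weaker bound $ML$ on the number of units of $\varphi$. Put $t=c_1\sqrt{\min\{\kappa,\log L\}}$, with $c_1=c_1(\delta)$ small. If $t<1$, apply lemmas 4 and 2 to two orthogonal unit inputs. We may thus assume $t\ge1$.

**Step 1: the inputs.** Let $p=\min\{n-2,\lceil M/L\rceil\}$, and work in a coordinate subspace $\mathbb R^{p+2}$. Then $p+2\le4M/L$ and
$$p\log L\ge\frac M{3L}\min\{\kappa,\log L\}.\tag{5.1}$$

Put $b=\delta/200$. In the ball of radius $1/2$ in $\mathbb R^p$, choose $R\ge(32/\delta)^p$ centers at mutual distances at least $3b$. Within distance $b$ of each center, choose a group of $P\ge L^{p/20}$ points at mutual distances at least $L^{-1/10}$. Both choices are possible by volume comparison. To each chosen point $z$, attach the arc of unit vectors
$$x(z,\alpha)=\big(\cos\alpha,\ \sqrt{1-|z|^2}\sin\alpha,\ z\sin\alpha\big),\qquad\tfrac1{10}\le\alpha\le\tfrac\pi2.$$
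By equation 2.1, the arcs of $z$ and $z'$ are at distance at least $\sin(1/10)|z-z'|$.

Also choose $k=\lceil L^{1/20}\rceil$ unit reference vectors $y_1,\dots,y_k$ within $1/100$ of $(1,0,\dots,0)$, at mutual distances at least $L^{-1/10}$.

**Step 2: the first layers.** Put $\ell=\lceil L^{1/5}\rceil$. An arrangement of at most $ML$ hyperplanes in $\mathbb R^{p+2}$ has at most $\sum_{i\le p+2}\binom{ML}i\le L^{CM/L}$ regions. So $\varphi(\mathbb R^{p+2})$ lies in that many subspaces, each of dimension at most $4M/L$.

Apply corollary 1, with depth $\ell$ and $\varepsilon=L^{-1/4}$, to the sum of each pair of these subspaces, and take a union bound. The required width is at most $CML^{-3/10}\log L\le M$. Thus, except with probability $\delta$, the map $h_\ell$ has distortion at most $L^{-1/4}$ on $\varphi(\mathbb R^{p+2})$.

Condition on such a choice of the first $\ell$ layers. Let $u_x$ be the direction of $h_\ell(\varphi(x))$.

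**Step 3: a common center.** Put $q=\psi_\ell(1/2)^2/2$. At the start of an arc, the chords to the reference vectors after applying $\varphi$ are at most $1/4$. At the end they are at least $2/3$. By lemma 1(iii) and $L^{-1/4}=o(1/\ell)$, the average of $|u_x-u_{y_j}|^2$ over $j$ starts below $2q$ and ends above $2q$.

On each arc, select the first point $x$ where this average equals $2q$. With $\bar u=k^{-1}\sum_ju_{y_j}$, every selected point then satisfies
$$\langle u_x,\bar u\rangle=1-q.$$

After applying $\varphi$, any two distinct selected or reference points have chord at least $cL^{-1/10}$. By lemma 1(ii), their directions at layer $\ell$ have inner product $1-q(1+O(L^{-1/10}))$. Hence $|\bar u|^2=1-q(1+O(L^{-1/20}))$. For each selected point, we can write
$$u_x=a\,\bar u/|\bar u|+r\,v_x,\qquad v_x\perp\bar u,\quad|v_x|=1,$$
where $a=(1-q)/|\bar u|$ and $r=\sqrt{1-a^2}$ do not depend on $x$.

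Since $q=O(L^{-2/5})$, we have $r^2=q(1+O(L^{-1/20}))$. For distinct selected points it follows that
$$|\langle v_x,v_{x'}\rangle|=\frac{|\langle u_x,u_{x'}\rangle-a^2|}{r^2}\le\tau:=CL^{-1/20}.$$

**Step 4: a shared codeword.** Let $W=W_{\ell+1}$, and let $g$ consist of all later layers. Its depth is at least $L/2$. Theorem 3 gives a codebook for $g$ with covering radius at most $2e^{-t}/L$. By equation 5.1, its size is at most $K=\lfloor L^{p/20}\rfloor$ if $c_1$ is small.

Define
$$G_x=\sqrt{M/2}\;Wv_x,\qquad\Phi(\zeta)=g\Big(\sigma\big(aW\bar u/|\bar u|+r\sqrt{2/M}\,\zeta\big)\Big).$$
The $G_x$ are standard Gaussian vectors with correlations at most $\tau$ in absolute value. They are independent of $\Phi$ and of the codebook. Moreover, $f(x)=|h_\ell(\varphi(x))|\,\Phi(G_x)$.

Let $E_j$ be the set of $\zeta$ such that $|\Phi(\zeta)|\le\sqrt{3/\delta}$ and the $j$th codeword is the first one that covers $\Phi(\zeta)$. The vector $\sigma(Wu_x)$ is independent of $g$ and vanishes with probability $2^{-M}$. Also $\mathbb E|\Phi(G_x)|^2=1$. If theorem 3 is used with $\delta/3$, the total Gaussian measure of the $E_j$ therefore has expectation at least $1-\delta$.

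For large $L$ we have $K^{2\tau}<2^p$, so $R>16K^{2\tau}/\delta$. Lemma 11 gives selected points $x,x'$ from different groups that share a codeword. Their distance is at least $b\sin(1/10)$. Their outputs have norms at most $C$ and chord at most $4e^{-t}/L$. Lemma 2 completes the case $M\ge L$.

**Step 5: smaller widths.** If $\sqrt L\le M<L$, apply steps 1–4 to the first $M$ layers. This is allowed because $\varphi$ has at most $M^2$ units. We obtain inputs at distance at least $c$ whose images at layer $M$ are within $(C/M)e^{-c\sqrt{\log L}}$. The remaining layers are independent of this pair. By lemma 5 and Markov's inequality, they multiply the distance by at most $Ce^{-cL/M}\le CM/L$, except with probability $\delta$.

If $M<\sqrt L$, take a unit vector $x$ and $y=0$. Lemma 5 gives $\mathbb E|f(x)|\le2e^{-c\sqrt L}$, which suffices. ∎

**Theorem 5.** *Let $n\ge3$ and $\kappa=nL\log L/M$.*

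(i) *If $\delta\in(0,1)$, $L\ge C$ and $M\ge nL$, then with probability at least $1-\delta$,*
$$c\sqrt\kappa-C\le\log\frac{a_L}{\lambda(h_L)}\le C\sqrt\kappa+C.$$

(ii) *Let $L\to\infty$, with $n$ and $M$ depending arbitrarily on $L$. If $\kappa\to0$, then $\lambda(h_L)/a_L\to1$ and the distortion on $\mathbb R^n$ tends to $0$, in probability. If $\kappa\to\infty$, then $\lambda(h_L)/a_L\to0$ in probability.*

*Proof.* For $Q=M/n\ge L$, we have
$$\frac{L\log Q}Q=\kappa+\frac LQ\log\frac QL.$$
The last term is at most $1$, and it tends to zero when $\kappa\to0$. Theorems 1 and 2 therefore give the upper bound in (i) and the first assertion of (ii). Theorem 4 gives the rest, since $M\ge nL$ implies $\kappa\le\log L$. ∎

## 6 Recovery after a Compressive Layer

Let $\mathcal B$ be the nuclear-norm unit ball of $N\times N$ matrices, with distances measured in the Frobenius norm. Let $N\ge2$, $1\le m<N^2$ and $L\ge2$. Consider $f=h\circ\varphi$, where $\varphi$ is a random layer of width $m$, and $h$ is an independent random network of depth $L-1$ and width $M$. The optimal recovery error at noise level $\eta$ is
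$$\operatorname{err}(f;\eta)=\inf_{\mathcal D}\ \sup_{x\in\mathcal B,\ |\xi|\le\eta}|x-\mathcal D(f(x)+\xi)|,$$
where $\mathcal D$ ranges over all decoders.

Theorem D of Matzberger and Prochno (2026) assumes
$$M\ge C\big(mL^3\log(eL)+L^2\log(2/\delta)\big).$$
It states that, with probability at least $1-Ce^{-cm}-\delta$, we have $\operatorname{err}(f;0)=\operatorname{err}(\varphi;0)$ and, up to absolute constants,
$$\operatorname{err}(f;\eta)\asymp\min\big\{1,\sqrt{N/m}+L\eta\big\}\qquad\text{for all }\eta\ge0.\tag{6.1}$$
Their question concerns the optimal order of this width condition.

**Theorem 6.** (i) *The same conclusions hold whenever*
$$M\ge CL\big(m\log(eL)+\log(2/\delta)\big).$$

(ii) *For every $C_1$ there are $c_1,m_1>0$ with the following property. If $m\ge m_1$ and $M\le c_1mL\log L$, then for some $N$ with $m<N^2$, with probability at least $1/2$, there is $\eta\ge0$ such that*
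$$\operatorname{err}(f;\eta)>C_1\big(\sqrt{N/m}+L\eta\big).$$

*Proof.* Put $\omega(f;\eta)=\sup\{|x-y|:x,y\in\mathcal B,\ |f(x)-f(y)|\le2\eta\}$. Considering the midpoint observation, and a decoder that returns any consistent input, gives $\omega/2\le\operatorname{err}\le\omega$.

**Part 1.** Apply the quoted theorem at depth $2$, with an auxiliary second layer whose width tends to infinity. That layer is $5$-Lipschitz with probability tending to one. Hence, with probability at least $1-Ce^{-cm}$, the first layer satisfies
$$\omega(\varphi;\eta)\le C\big(\sqrt{N/m}+\eta\big)\ \text{ for all }\eta,\qquad\operatorname{err}(\varphi;0)\ge c\min\big\{1,\sqrt{N/m}\big\}.$$

By corollary 1 and theorem 2, except with probability $\delta$, the network $h$ has distortion at most $1$ on $\mathbb R^m$ and $\lambda(h)\ge c/L$. The noiseless errors then coincide, and $\omega(f;\eta)\le\omega(\varphi;CL\eta)$. Together with $\operatorname{err}\le1$, this gives the upper bound in equation 6.1.

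For the remaining lower bound, fix a rank-one matrix $A$ of norm $1$. Except with probability $Ce^{-cm}$, both $\varphi(\pm A)$ have norms in $(0,2]$. The outputs $f(\pm A)$ then have bounded nonzero norms and chord at most $C/L$. Lemma 2 and homogeneity give $\omega(f;\eta)\ge c\min\{1,L\eta\}$.

**Part 2.** Let $c_0\le1$ be the input separation in theorem 4 for $\delta=1/4$. Take $N=\lceil\beta m\rceil$, with $\beta$ small and $m$ large, so that $N\ge3$, $m<N^2$ and $C_1\sqrt{N/m}<c_0/4$. The matrices of $\mathcal B$ supported on the first column form the Euclidean unit ball of $\mathbb R^N$. We restrict $f$ to this space.

If $M<N$, the Borsuk–Ulam theorem gives a unit vector $x$ with $f(x)=f(-x)$. Then $\operatorname{err}(f;0)\ge1$, which proves the claim.

Otherwise $M\ge\beta m$, so $L\log L\ge\beta/c_1$. For small $c_1$, the depth is therefore large and $m\le M\sqrt{L-1}$. For small $\beta$, theorem 1 at depth one shows that $\varphi$ has distortion at most $1/4$ on $\mathbb R^N$, with probability at least $3/4$. By lemma 1(i), it is then a front map for $h$.

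Apply theorem 4 to $h\circ\varphi$. Here $\kappa\ge\beta/(2c_1)$, so both $\kappa$ and $\log L$ become arbitrarily large as $c_1$ decreases. With conditional probability at least $3/4$, we obtain $\omega(f;\eta)\ge c_0$ for $\eta=c_0/(4C_1L)$. Thus $\operatorname{err}(f;\eta)\ge c_0/2$, which exceeds $C_1(\sqrt{N/m}+L\eta)$. ∎

## 7 Discussion

The threshold $M\asymp nL\log L$ equates two entropies. The kernel separates $L^{\Theta(n)}$ input directions at output scale $1/L$, while a finite network accommodates $\exp(\Theta(M/L))$ directions at that scale. Well above the threshold, the kernel describes every angle accurately. Well below it, some inputs at constant distance have outputs much closer than the kernel allows.

Three limitations remain. The constants multiplying $\sqrt\kappa$ in theorem 5 are not determined. The necessity proof uses one input coordinate to place the selected points at a common distance from a center, and so requires $n\ge3$. Finally, theorem 6 gives the optimal condition in terms of $m$ and $L$ that is valid for every $N$, which is the form of the original condition. A smaller width may suffice when $N$ is much smaller than $m$.

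## References

Allen-Zhu, Z., Li, Y., & Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.

Buchanan, S., Gilboa, D., & Wright, J. (2021). Deep networks and the multiple manifold problem. *ICLR*.

Cho, Y., & Saul, L. K. (2009). Kernel methods for deep learning. *NeurIPS*.

Cocola, J. (2022). Signal recovery with non-expansive generative network priors. *NeurIPS*.

Dirksen, S., Finke, P., Geuchen, P., Stöger, D., & Voigtlaender, F. (2025). Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

Hand, P., & Voroninski, V. (2018). Global guarantees for enforcing deep generative priors by empirical risk. *COLT*.

Hanin, B., & Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376.

Hayou, S., Doucet, A., & Rousseau, J. (2019). On the impact of the activation function on deep neural networks training. *ICML*.

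Jakub, C., & Nica, M. (2024). Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. *Journal of Machine Learning Research*, 25.

Matzberger, S., & Prochno, J. (2026). The information cost of depth in random ReLU networks. arXiv:2612.30696.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12.

Newman, C. M. (1986). The distribution of Lyapunov exponents: Exact results for random matrices. *Communications in Mathematical Physics*, 103.

Paleka, D. (2021). *Injectivity of ReLU neural networks at initialization*. Master's thesis, ETH Zürich.

Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I., & de Hoop, M. (2022). Globally injective ReLU networks. *Journal of Machine Learning Research*, 23(105).

Stojnic, M. (2024). Deep ReLU networks – injectivity capacity upper bounds. arXiv:2412.19677.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
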